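# SIFt-RLS Without Persistent Excitation: A Sharp Comparison with the Minimax Tracking Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace of information forgetting recursive least squares (SIFt-RLS) is designed to follow parameters that move in the directions currently being excited. This paper asks whether it can do so whenever any estimator can. We consider $n$ parameters, an arbitrary bounded sequence of regressors, bounded measurement noise, and bounded parameter changes that lie in the current information subspace. We prove that the worst-case error of SIFt-RLS is at most $C\Gamma_*^{3n-3}$, where $\Gamma_*$ is the least worst-case error of any estimator that uses the same filtered measurements, and $C$ depends only on $n$, the tuning, and the regressor bound. For $n\ge2$, the exponent is optimal for every fixed tuning. Furthermore, if $\Gamma_*$ is infinite, then bounded noise can make SIFt-RLS diverge even when the parameters are fixed. Hence, robustness to bounded noise is decided by the sequence of information subspaces alone. It holds whenever this sequence takes finitely many values, in any order.

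*Keywords:* recursive identification; directional forgetting; parameter drift; bounded noise; minimax estimation.

## 1 Introduction

Recursive least squares (RLS) must discard old data in order to follow changing parameters. When the data excite only some directions, discarding uniformly can make the covariance matrix grow without bound [4]. Directional forgetting avoids this by discarding information only where new information arrives. Cao and Schwartz [3] did so for scalar measurements by splitting the information matrix, and Lai and Bernstein [7] extended their method to vector measurements under the name SIFt-RLS. At step $k$, this algorithm removes the small singular values of the regressor and forgets along the row space $S_k$ of what remains, called the *information subspace*. For bounded regressors, its covariance is bounded above and below, whatever the excitation [7, Theorem 3].

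A bounded covariance, however, does not imply a bounded estimate. Without sufficient excitation, small disturbances can cause adaptive algorithms to drift and burst [14, 15]. The stability theorem of [7] concerns fixed parameters and no noise. The robustness theorem of [6] allows noise and parameter changes in all directions, but assumes persistent excitation. Excitation can be dispensed with by pulling the estimate toward a prior value, as in the recent analysis of Lazar [9], but the error bound then grows with the distance of the parameters from that value.

A related line of work concerns orthogonal projections. Successive projections onto finitely many affine subspaces remain bounded in any order [1, 11], and the corresponding linear trajectories have bounded length [5]. See [2, 13] for recent extensions. These results require a finite family and a fixed inner product. They do not cover SIFt-RLS, whose correction is multiplied by a matrix that depends on all past regressors and generally points out of $S_k$.

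This work takes the design goal of SIFt-RLS literally and asks the following question. *Suppose that the noise is bounded and that, at each step, the parameters change by a bounded amount within the information subspace. If some estimator can keep its error bounded, does SIFt-RLS?* The competing estimator receives the same filtered measurements, but it may be nonlinear, store all data, and know all regressors in advance.

For bounded regressors, the answer is yes. Theorem 2 shows that the worst-case error $\Gamma$ of SIFt-RLS and the minimax error $\Gamma_*$ satisfy
$$\Gamma_*\le\Gamma\le C\,\Gamma_*^{3n-3},$$
and Theorem 3 shows that, for $n\ge2$, no fixed tuning achieves a smaller exponent. Next, Theorem 4 shows that $\Gamma_*<\infty$ is also necessary for SIFt-RLS to withstand bounded noise when the parameters do not move at all. This gives an exact robustness condition that involves neither the forgetting factor nor the initial covariance. Finally, we verify the condition for finitely many information subspaces and reduce it to an angle test for two parameters.

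The main tool is Theorem 1, which bounds the $\ell^1$ length of a pair of sequences whose inner product increases. Its proof borrows three ideas: the increasing quadratic form of Hamiltonian dynamics [10], the hole-filling technique [16], and the division of time into minimal blocks, as in [2, 5]. Since the subspaces here are arbitrary, we cannot use induction on their number. We use induction on the number of large singular values of a product of projections.

### 1.1 Notation and Terminology

The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $\mathcal R(B)$, $B^+$, and $\sigma_r(B)$ for the range, the pseudoinverse, and the $r$th largest singular value of $B$. The semidefinite order is $\preceq$, and $\mathrm e_1,\dots,\mathrm e_n$ is the standard basis.

An *interval* $\mathcal I=[i,j]$, where $0\le i\le j$, has *times* $i,\dots,j$ and *steps* $i,\dots,j-1$. Maxima over $\mathcal I$ run over its times, and sums over $\mathcal I$ run over its steps.

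The letter $C$ denotes a finite positive constant that may change from line to line. It depends only on $n$, on the quantities $\lambda,\varepsilon,\beta,R_0$ of Section 2, and, where present, on the number $c$ of Definition 4.

## 2 SIFt-RLS and the Tracking Problem

Let $\lambda\in(0,1)$, let $0<\varepsilon\le\beta$, let $\theta_0\in\mathbb R^n$, and let $R_0\in\mathbb R^{n\times n}$ be positive definite. Throughout, $(\phi_k)_{k=0}^\infty\subset\mathbb R^{p\times n}$ is a given sequence of regressors that is **bounded**, in the sense that $\phi_k^{\rm T}\phi_k\preceq\beta I_n$ for all $k$.

Let the $q_k$ columns of $\bar U_k$ be the left singular vectors of $\phi_k$ whose singular values are at least $\sqrt\varepsilon$. The filtered regressor and measurement are $\bar\phi_k\triangleq\bar U_k^{\rm T}\phi_k$ and $\bar y_k\triangleq\bar U_k^{\rm T}y_k$. With $P_k\triangleq R_k^{-1}$, SIFt-RLS [7] is
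$$\bar R_k=R_k-(1-\lambda)R_k\bar\phi_k^{\rm T}(\bar\phi_kR_k\bar\phi_k^{\rm T})^{-1}\bar\phi_kR_k,\tag{1}$$
$$R_{k+1}=\bar R_k+\bar\phi_k^{\rm T}\bar\phi_k,\qquad\theta_{k+1}=\theta_k+P_{k+1}\bar\phi_k^{\rm T}(\bar y_k-\bar\phi_k\theta_k).\tag{2}$$
Nothing is updated if $q_k=0$. Let $\Pi_k$ be the orthogonal projector onto $S_k\triangleq\mathcal R(\bar\phi_k^{\rm T})$, and define
$$Q_k\triangleq I_n-\Pi_k,\qquad G_k\triangleq\bar\phi_k^{\rm T}\bar\phi_k,\qquad\Sigma_k\triangleq\tfrac{1-\lambda}{\lambda}\bar\phi_k^{\rm T}(\bar\phi_kR_k\bar\phi_k^{\rm T})^{-1}\bar\phi_k.$$
Proposition 1 collects what we need from [7]. It exhibits SIFt-RLS as a Kalman filter with process noise covariance $\Sigma_k$, a viewpoint developed in [8].

**Proposition 1.** *Let $a\triangleq\min\{\frac{\varepsilon}{1-\lambda},\sigma_n(R_0)\}$ and $b\triangleq\max\{\frac{\beta}{1-\lambda},\sigma_1(R_0)\}$. Then, for all $k\ge0$,*
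$$\bar R_k^{-1}=P_k+\Sigma_k,\qquad R_{k+1}=\bar R_k+G_k,\tag{3}$$
$$aI_n\preceq R_k\preceq bI_n,\qquad\varepsilon\Pi_k\preceq G_k\preceq\beta\Pi_k,\qquad\tfrac{1-\lambda}{\lambda b}\Pi_k\preceq\Sigma_k\preceq\tfrac{1-\lambda}{\lambda a}\Pi_k.\tag{4}$$

**Proof.** The bounds on $R_k$ are Theorem 3 of [7], and (3) follows from the matrix inversion lemma. The bounds on $G_k$ hold by construction. If the columns of $B$ are an orthonormal basis of $S_k$, then $\Sigma_k=\frac{1-\lambda}{\lambda}B(B^{\rm T}R_kB)^{-1}B^{\rm T}$, which gives the remaining bounds. ∎

Next, let the true parameters $\vartheta_k\in\mathbb R^n$ and the filtered measurements satisfy
$$\vartheta_{k+1}=\vartheta_k+v_k,\qquad\bar y_k=\bar\phi_k\vartheta_{k+1}+w_k.\tag{5}$$
A trajectory of (5) is *admissible* if $\|\theta_0-\vartheta_0\|\le1$ and, for all $k\ge0$,
$$v_k\in S_k,\qquad\|v_k\|\le1,\qquad\|w_k\|\le1.$$
Note that admissible parameters need not be bounded. The estimation error is $\tilde\theta_k\triangleq\theta_k-\vartheta_k$.

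**Definition 1.** The *tracking gain* $\Gamma$ is the supremum of $\|\tilde\theta_N\|$ over all $N\ge0$ and all admissible trajectories. The *noise gain* $\Gamma_0$ is the same supremum restricted to $v_k\equiv0$. The *minimax gain* is
$$\Gamma_*\triangleq\sup_{N\ge0}\ \inf_{\hat\theta}\ \sup\ \|\hat\theta(\bar y_0,\dots,\bar y_{N-1})-\vartheta_N\|,$$
where the infimum is over all functions $\hat\theta$ and the inner supremum is over all admissible trajectories.

All three gains lie in $[1,\infty]$. By definition, $\Gamma_0\le\Gamma$ and $\Gamma_*\le\Gamma$.

## 3 Paths Along a Sequence of Subspaces

This section develops the main tool, which involves only the subspaces $S_k$.

**Definition 2.** A *path* on an interval $\mathcal I$ is a sequence $Z_k$ of vectors or matrices with $n$ rows such that $\mathcal R(Z_{k+1}-Z_k)\subset S_k$ at every step. Define
$$d_k(Z)\triangleq\big(\|\Pi_kZ_k\|^2+\|\Pi_kZ_{k+1}\|^2\big)^{1/2},$$
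$$|Z|_{1,\mathcal I}\triangleq\sum_{\mathcal I}d_k(Z),\qquad|Z|_{2,\mathcal I}\triangleq\Big(\sum_{\mathcal I}d_k(Z)^2\Big)^{1/2}.$$
We call $|Z|_{1,\mathcal I}$ the *length* of $Z$, and omit $\mathcal I$ when it is clear.

Since $Q_kZ_{k+1}=Q_kZ_k$, any two paths $F$ and $Z$ satisfy
$$F_{k+1}^{\rm T}Z_{k+1}-F_k^{\rm T}Z_k=F_{k+1}^{\rm T}\Pi_kZ_{k+1}-F_k^{\rm T}\Pi_kZ_k,\tag{6}$$
and hence
$$\|F_{k+1}^{\rm T}Z_{k+1}-F_k^{\rm T}Z_k\|\le d_k(F)\,d_k(Z).\tag{7}$$
A path with $F_{k+1}=Q_kF_k$ is called a *projection path*. It satisfies $d_k(F)^2=\|F_k\|^2-\|F_{k+1}\|^2$.

**Definition 3.** The *ambiguity radius* $\varrho\in[1,\infty]$ is the supremum of $\|h_N\|$ over all $N\ge0$ and all vector paths $h$ on $[0,N]$ such that $\|h_0\|\le1$ and $d_k(h)\le1$ at every step.

Thus $\varrho$ measures how far the parameters can travel while their motion is masked by noise. Proposition 2 follows from a standard argument of set-membership estimation [12].

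**Proposition 2.** $\ \varrho/\max\{\sqrt2,\sqrt\beta\}\le\Gamma_*\le(2+4/\sqrt\varepsilon)\,\varrho$.

**Proof.** Let $h$ be as in Definition 3, and let $s\triangleq\max\{\sqrt2,\sqrt\beta\}$. Both trajectories $\vartheta_k=\theta_0\pm h_k/s$ are admissible with the measurements $\bar y_k=\bar\phi_k\theta_0$. Every estimator has error at least $\|h_N\|/s$ on one of them.

Conversely, consider an estimator that returns the endpoint of some admissible trajectory consistent with the data. The difference $h$ between this trajectory and the true one is a path with $\|h_0\|\le2$, $\|\Pi_kh_{k+1}\|\le2/\sqrt\varepsilon$, and $\|h_{k+1}-h_k\|\le2$. Hence $d_k(h)\le2+4/\sqrt\varepsilon$, which gives the upper bound. ∎

**Definition 4.** Let $c>0$ and $g_k\ge0$. A pair $Y=[x\ \ u]$ of vector paths is *$(c,g)$-monotone* if, at every step,
$$x_{k+1}^{\rm T}u_{k+1}-x_k^{\rm T}u_k\ge c\,d_k(Y)^2-g_k^2.\tag{8}$$

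Summing (8) bounds $|Y|_2$. Theorem 1 shows that, when $\varrho$ is finite, the length $|Y|_1$ is also bounded independently of the number of steps.

**Theorem 1 (Length inequality).** *Assume that $\varrho<\infty$. Then every $(c,g)$-monotone pair $Y$ on an interval $\mathcal I$ satisfies*
$$|Y|_{1,\mathcal I}\le C\varrho^{3n-3}\Big(\max_{\mathcal I}\|Y_k\|+\sum_{\mathcal I}g_k\Big),\tag{9}$$
*where $C$ depends only on $n$ and $c$.*

**Proof.** See Appendix B. ∎

## 4 Tracking and Robustness of SIFt-RLS

### 4.1 Comparison with the Minimax Gain

The error of SIFt-RLS is generally not a path. Lemma 1 shows that its adjoint nevertheless yields a monotone pair of paths.

**Lemma 1.** *For $N\ge0$ and $\xi\in\mathbb R^n$, define the adjoint pair $Y=[x\ \ u]$ on $[0,N]$ by $u_N\triangleq\xi$, $u_k\triangleq\bar R_kP_{k+1}u_{k+1}$, and $x_k\triangleq P_ku_k$. Then*
$$x_{k+1}=x_k+\Sigma_ku_k,\qquad u_{k+1}=u_k+G_kx_{k+1}.\tag{10}$$
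*Furthermore, $Y$ is $(c_0,0)$-monotone for a constant $c_0\ge C^{-1}$, and $\max_k\|Y_k\|+|Y|_2\le C\|\xi\|$. Finally, with suprema over all $N$ and all unit vectors $\xi$,*
$$\Gamma_0=\sup\Big[\|u_0\|+\sum_{k<N}\|\bar\phi_kx_{k+1}\|\Big],\qquad\Gamma=\sup\Big[\|u_0\|+\sum_{k<N}\big(\|\bar\phi_kx_{k+1}\|+\|\Pi_ku_k\|\big)\Big].\tag{11}$$

**Proof.** Since $u_k=\bar R_kx_{k+1}$, (10) follows from (3). Hence $x$ and $u$ are paths, and
$$x_{k+1}^{\rm T}u_{k+1}-x_k^{\rm T}u_k=u_k^{\rm T}\Sigma_ku_k+x_{k+1}^{\rm T}G_kx_{k+1}.\tag{12}$$
By (4) and (10), $d_k(Y)^2\le C(\|\Pi_ku_k\|^2+\|\Pi_kx_{k+1}\|^2)$, which is at most $C$ times (12). This proves monotonicity. The bounds on $Y$ follow because $x_k^{\rm T}u_k=u_k^{\rm T}P_ku_k$ is nondecreasing and comparable to $\|Y_k\|^2$.

Next, (2) and (5) give $\tilde\theta_{k+1}=P_{k+1}\bar R_k(\tilde\theta_k-v_k)+P_{k+1}\bar\phi_k^{\rm T}w_k$. Therefore,
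$$\xi^{\rm T}\tilde\theta_N=u_0^{\rm T}\tilde\theta_0+\sum_{k<N}\big(x_{k+1}^{\rm T}\bar\phi_k^{\rm T}w_k-u_k^{\rm T}v_k\big).$$
Maximizing each term over admissible trajectories yields (11). ∎

**Theorem 2.** *For every bounded sequence of regressors with $\Gamma_*<\infty$,*
$$\Gamma_*\le\Gamma\le C\,\Gamma_*^{3n-3}.\tag{13}$$

**Proof.** By (4) and (11), $\Gamma\le C(1+\sup|Y|_1)$, where the supremum is over all adjoint pairs with $\|\xi\|=1$. Lemma 1 and Theorem 1 give $|Y|_1\le C\varrho^{3n-3}$, and Proposition 2 gives $\varrho\le C\Gamma_*$. ∎

Next, Theorem 3 shows that the exponent in (13) cannot be reduced, even for scalar measurements.

**Theorem 3 (Sharpness).** *Let $n\ge2$, and fix any $\lambda,\varepsilon,\beta,R_0$ as in Section 2. For every integer $L\ge2$, there exists a bounded sequence of regressors with $p=1$ such that*
$$\Gamma_*\le CL,\qquad\Gamma\ge\Gamma_0\ge C^{-1}L^{3n-3}.$$

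**Proof.** See Appendix C. ∎

The construction explains the factor $3$. An occasional regressor tilted by about $1/L$ reveals one coordinate to an optimal estimator with accuracy $O(L)$. SIFt-RLS removes only a fraction of order $L^{-2}$ of its error in that coordinate. Error that builds up by an amount of order $L$ between such regressors therefore accumulates to order $L^3$. The accumulated error is then used, in place of noise, to drive the next coordinate.

### 4.2 Fixed Parameters

The minimax gain is defined through moving parameters. Theorem 4 shows that it also decides whether SIFt-RLS is robust when the parameters are fixed. To give a direct test, define
$$\Lambda\triangleq\sup_{N\ge0}\ \sup_{\|\xi\|=1}\ \sum_{k<N}\|\Pi_kQ_{k+1}\cdots Q_{N-1}\xi\|.$$

**Theorem 4.** *For every bounded sequence of regressors, if one of $\Gamma_0,\Gamma,\Gamma_*,\varrho,\Lambda$ is finite, then all are finite, and*
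$$\Gamma_0\le\Gamma\le C\,\Gamma_0^{\,2^{n-1}-1}.\tag{14}$$

**Proof.** Appendix D shows that $\Gamma_0<\infty$ implies (14). Together with Proposition 2 and Theorem 2, this handles the first four quantities.

Next, let $f_k\triangleq Q_k\cdots Q_{N-1}\xi$. This is a path whose length is the sum defining $\Lambda$. Since $\|f_{k+1}\|^2-\|f_k\|^2=d_k(f)^2$, the pair $[f\ \ f]$ is $(\frac12,0)$-monotone, and Theorem 1 shows that $\varrho<\infty$ implies $\Lambda<\infty$. Conversely, applying (7) to $f$ and the path $h$ of Definition 3 gives $\varrho\le1+\Lambda$. ∎

Since $\varrho$ depends only on $(S_k)_{k=0}^\infty$, changing $\lambda$ or $R_0$ can neither create nor destroy robustness. The threshold $\varepsilon$ can do so only by changing the subspaces. If $\Gamma_0=\infty$, then the uniform boundedness principle provides a single bounded noise sequence for which the estimate of fixed parameters is unbounded.

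**Corollary 1.** *Let $\mathcal S$ be a finite set of subspaces of $\mathbb R^n$. If the regressors are bounded and $S_k\in\mathcal S$ for all $k$, then $\Gamma$ is at most a constant that depends only on $\mathcal S,n,\lambda,\varepsilon,\beta,R_0$.*

**Proof.** It suffices to bound $\varrho$, which we do by induction on dimension in the manner of [11]. There exists $\kappa\ge1$ such that every subfamily $\mathcal S'\subset\mathcal S$ with nonzero sum $T$ satisfies $\|\Pi_Tx\|\le\kappa\max_{S\in\mathcal S'}\|\Pi_Sx\|$ for all $x$, where $\Pi_T$ and $\Pi_S$ are orthogonal projectors. Let $D_s$ be the supremum of $\|h_j-h_i\|$ over paths with $d_k(h)\le1$ on intervals $[i,j]$ whose subspaces span at most $s$ dimensions. Then $D_0=0$.

Suppose that the span $T$ has dimension $s+1$, and let $k'$ be the first step with $S_i+\dots+S_{k'}=T$. For $i\le k\le k'$, we have $\|h_k-h_i\|\le D_s$, and thus $\|\Pi_kh_i\|\le D_s+1$. Hence $\|\Pi_Th_i\|\le\kappa(D_s+1)$. Reversing time gives the same bound for $h_j$. Since $h_j-h_i\in T$, it follows that $D_{s+1}\le2\kappa(D_s+1)$. Finally, $\varrho\le1+D_n$. ∎

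**Corollary 2.** *Let $n=2$, let the regressors be bounded, and assume that $q_k=1$ for all $k$. Let $\alpha_k\in[0,\frac\pi2]$ be the angle between $S_k$ and $S_{k+1}$. Then the gains in Theorem 4 are finite if and only if*
$$\sup\Big\{\sum_{k=i}^j\alpha_k\ :\ 0\le i\le j,\ \ \sum_{k=i}^j\alpha_k^2\le1\Big\}<\infty.\tag{15}$$
*If $\alpha_k\to0$, then (15) is equivalent to $\sum_k\alpha_k<\infty$.*

**Proof.** For $f\in S_{k+1}^\perp$, we have $\|\Pi_kf\|=\|f\|\sin\alpha_k$ and $\|Q_kf\|=\|f\|\cos\alpha_k$. Hence $\Lambda<\infty$ if and only if
$$\sup_j\ \sum_{k\le j}\sin\alpha_k\prod_{l=k+1}^j\cos\alpha_l<\infty.$$
On a window with $\sum\alpha_k^2\le1$, each product is at least $\frac12$, so this condition implies (15). Conversely, cut the indices, backward from $j$, into minimal windows with $\sum\alpha_k^2>1$ and a remainder. By (15), the angle sums of these windows are uniformly bounded. Since $\cos\alpha\le e^{-\alpha^2/2}$, their contributions decay geometrically.

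Lastly, a finite total angle implies (15). If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then, for every small $\eta>0$, some window has $\alpha_k\le\eta$ throughout and angle sum in $[\frac1{2\eta},\frac1\eta]$. This violates (15). ∎

## 5 Examples

First, let $n=2$ and $\varepsilon\le1$, and consider
$$\phi_k=\begin{bmatrix}1&\frac1{k+1}\end{bmatrix},\qquad\phi_k'=\begin{bmatrix}1&\frac{(-1)^k}{k+1}\end{bmatrix}.$$
Neither sequence is persistently exciting, and Proposition 1 gives the same covariance bounds for both. For the first, $\sum\alpha_k=\pi/4$, so SIFt-RLS has finite tracking gain for every $\lambda$ and $R_0$. For the second, $\alpha_k\sim2/k$. Hence, for every $\lambda$ and $R_0$, some bounded noise sequence makes the estimate of fixed parameters unbounded.

Second, we show that Theorem 2 is not a consequence of covariance bounds. Let $\bar\phi_k=[1\ \ 0]$ for all $k$, so that $\varrho\le\sqrt2$. Keep (2), but replace (1) by $\bar R_k\triangleq R_{k+1}-\bar\phi_k^{\rm T}\bar\phi_k$, where
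$$R_k\triangleq\begin{bmatrix}2&s_k\\s_k&t_k\end{bmatrix},\qquad s_k\triangleq\frac{(-1)^k}{k+2},\qquad t_k\triangleq1+\frac4{k+1}.$$
Since $(s_k-s_{k+1})^2\le t_k-t_{k+1}$, we have $\frac12I_2\preceq\bar R_k\preceq R_k\preceq6I_2$. This forgetting rule therefore satisfies conditions A1)–A3) of [6].

The gain $P_{k+1}\bar\phi_k^{\rm T}$ is $[1\ \ {-s_{k+1}/t_{k+1}}]^{\rm T}$ times a number in $[\frac12,1]$. Hence, for fixed parameters, noise with $|w_k|\le\frac34$ can keep the first error component equal to $(-1)^k/4$. The second component then decreases by $1/(2(k+3)t_{k+1})$ at step $k$, and so diverges.

## 6 Conclusion

For bounded regressors, bounded noise, and bounded parameter changes within the information subspaces, SIFt-RLS has finite worst-case error exactly when some estimator using the filtered measurements does. Its error is at most a constant times the minimax error raised to the power $3n-3$, and this power is optimal for $n\ge2$. The same condition on the information subspaces decides whether bounded noise can make the estimate of fixed parameters diverge.

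The proofs of Theorems 2 and 4 use the forgetting rule only through (3) and (4). They therefore apply to any variable-rate or nonuniform rule that satisfies bounds of the same form. We have not optimized the constants, and we do not know the best exponent in (14).

## Appendix A. Useful Lemmas

**Lemma A.1.** *Let $\kappa\ge1$, let $\Phi_0,\dots,\Phi_t\in\mathbb R$, and, for $l=1,\dots,t$, let $E_l,\gamma_l\ge0$ satisfy*
$$\Phi_l-\Phi_{l-1}\ge\kappa^{-1}E_l^2-\kappa\gamma_l^2,\qquad|\Phi_{l-1}|+|\Phi_l|\le\kappa(E_l^2+\gamma_l^2).$$
*Then $\sum_lE_l\le C_\kappa\big(|\Phi_0|^{1/2}+|\Phi_t|^{1/2}+\sum_l\gamma_l\big)$, where $C_\kappa$ depends only on $\kappa$.*

**Proof.** Eliminating $E_l$ gives
$$|\Phi_{l-1}|+|\Phi_l|\le\kappa^2(\Phi_l-\Phi_{l-1})+\kappa(1+\kappa^2)\gamma_l^2.$$
Let $s_l^\pm\triangleq\max\{\pm\Phi_l,0\}^{1/2}$ and $\omega\triangleq\kappa/\sqrt{1+\kappa^2}<1$. Considering the cases $\Phi_{l-1}>0$ and $\Phi_l<0$, respectively, we obtain
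$$s_{l-1}^+\le\omega s_l^++\sqrt\kappa\,\gamma_l,\qquad s_l^-\le\omega s_{l-1}^-+\sqrt\kappa\,\gamma_l.$$
Summing yields $(1-\omega)\sum_{l=0}^t(s_l^++s_l^-)\le s_t^++s_0^-+2\sqrt\kappa\sum_l\gamma_l$. Finally, $E_l\le\sqrt\kappa(s_l^++s_{l-1}^-)+\kappa\gamma_l$. ∎

**Lemma A.2.** *Assume that $\varrho<\infty$. For every interval $[i,j]$ and every $\xi\in\mathbb R^n$, there exists a path $z$ on $[i,j]$ with $z_j=\xi$ and $|z|_1\le\varrho\|\xi\|$.*

**Proof.** A path $h$ on $[i,j]$ with $h_i=0$ extends by zero to $[0,j]$. Hence $|\xi^{\rm T}h_j|\le\varrho\|\xi\|\max_kd_k(h)$. Such a path is determined by the pairs $(\Pi_kh_k,\Pi_kh_{k+1})$. By the Hahn–Banach theorem, there exist $\zeta_k,\zeta_k'\in S_k$ such that, for all such $h$,
$$\xi^{\rm T}h_j=\sum_{k=i}^{j-1}\big(\zeta_k'^{\rm T}h_{k+1}-\zeta_k^{\rm T}h_k\big),\qquad\sum_{k=i}^{j-1}\big(\|\zeta_k\|^2+\|\zeta_k'\|^2\big)^{1/2}\le\varrho\|\xi\|.$$
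Define $z_j\triangleq\xi$ and $z_{k+1}-z_k\triangleq\zeta_k'-\zeta_k$. Let $h$ be zero up to time $k$ and equal to $v\in S_k$ afterward. Then $\xi^{\rm T}v=\zeta_k'^{\rm T}v+(\xi-z_{k+1})^{\rm T}v$. Therefore $\Pi_kz_{k+1}=\zeta_k'$, and hence $\Pi_kz_k=\zeta_k$, which gives the length bound. ∎

## Appendix B. Proof of Theorem 1

In this appendix, $C$ depends only on $n$ and $c$. We begin with three notions.

*Slow intervals.* For $\mathcal I=[i,j]$, let $M_{\mathcal I}\triangleq Q_{j-1}\cdots Q_i$, which is $I_n$ if $i=j$. For $1\le r\le n$, call $\mathcal I$ *$r$-slow* if $\sigma_r(M_{\mathcal I})\ge\frac12$. Every interval is $0$-slow. Let $K_r(c)$ be the least $K\in[1,\infty]$ such that
$$|Y|_{1,\mathcal I}\le K\Big(\max_{\mathcal I}\|Y_k\|+\sum_{\mathcal I}g_k\Big)$$
for all $g$ and all $(c,g)$-monotone pairs on $r$-slow intervals. On an $n$-slow interval, every $\Pi_k$ is zero, so $K_n(c)=1$. Our goal is to bound $K_0(c)$.

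*Blocks.* Fix $0\le r<n$. Scanning $[i,j]$ from the left gives times $i=k_0<\dots<k_t\le j$ such that each *block* $\mathcal J_l\triangleq[k_{l-1},k_l]$ is not $(r+1)$-slow, whereas each $[k_{l-1},k_l-1]$ and the *remainder* $[k_t,j]$ are $(r+1)$-slow.

*Frames.* An *$r$-frame* is a path $Z_k\in\mathbb R^{n\times r}$ with $\sigma_r(Z_k)\ge1$ at all times. The $0$-frame is the empty matrix, and it has length zero.

Lemma B.1 shows that, on a block, every path is close to a fixed combination of the columns of a frame.

**Lemma B.1.** *Let $0\le r<n$, and assume that $\mathcal J=[i,j]$ is not $(r+1)$-slow. Let $Z$ be an $r$-frame and let $Y$ be a path, both on $\mathcal J$. Then $\hat Y_k\triangleq Y_k-Z_kZ_i^+Y_i$ satisfies*
$$\max_{\mathcal J}\|\hat Y_k\|\le4|Y|_2+7\|Y_i\|\,|Z|_2.$$

**Proof.** By Minkowski's inequality, it suffices to treat one column $x$. Since $\|Z_i^+x_i\|\le\|x_i\|$,
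$$|\hat x|_2\le|x|_2+\|x_i\|\,|Z|_2.\tag{B.1}$$
Suppose that $\hat x_i\ne0$. Since $\hat x_i$ is orthogonal to $\mathcal R(Z_i)$, the space $\mathcal R([\hat x_i\ \ Z_i])$ has dimension $r+1$. By the min-max theorem, it contains a unit vector $h_i$ with $\|M_{\mathcal J}h_i\|<\frac12$. This vector is the initial value of a path $h=\alpha\hat x/\|\hat x_i\|+Z\eta$ with $|\alpha|\le1$ and $\|\eta\|\le1$.

Let $f$ be the projection path with $f_i=h_i$, so that $|f|_2\le1$ and $\|f_j\|<\frac12$. By (7), $\|h_j\|\le1+|h|_2$ and
$$1=f_i^{\rm T}h_i\le\|f_j\|\|h_j\|+|f|_2|h|_2\le\tfrac12+\tfrac32|h|_2.$$
Thus $\frac13\le|h|_2\le|\hat x|_2/\|\hat x_i\|+|Z|_2$. It follows that
$$\|\hat x_i\|\le3|\hat x|_2+3\|x_i\|\,|Z|_2,$$
which also holds if $\hat x_i=0$. Finally, (7) gives $\|\hat x_k\|\le\|\hat x_i\|+|\hat x|_2$, and (B.1) completes the proof. ∎

**Lemma B.2.** *Let $0\le r<n$, let $Z$ be an $r$-frame on $\mathcal I$, let $Y=[x\ \ u]$ be $(c,g)$-monotone on $\mathcal I$, and let $m\triangleq\max_{\mathcal I}\|Y_k\|$. If $K\triangleq K_{r+1}(c/4)$ is finite, then*
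$$|Y|_1\le CK\Big(m+m|Z|_1+\sum_{\mathcal I}g_k\Big).$$

**Proof.** Write $d_k\triangleq d_k(Y)$, $\delta_k\triangleq d_k(Z)$, $\hat g_k\triangleq g_k+m\delta_k$, and $H_k\triangleq Z_kZ_k^+$. We first show that
$$|x_{k+1}^{\rm T}H_{k+1}u_{k+1}-x_k^{\rm T}H_ku_k|\le C(m\delta_kd_k+m^2\delta_k^2).\tag{B.2}$$
The left side is at most $2m^2$, so we may assume that $\delta_k<\frac12$. Multiplying the whole path $Z$ on the right by the fixed matrix $(Z_k^{\rm T}Z_k)^{-1/2}$ preserves $H_k$ and $H_{k+1}$ and does not increase $\delta_k$. Hence we may also assume that $Z_k^{\rm T}Z_k=I_r$. Then (7) gives
$$\|Z_{k+1}^{\rm T}Z_{k+1}-I_r\|\le\delta_k^2\le\tfrac14,\qquad\|Z_{k+1}^{\rm T}Y_{k+1}-Z_k^{\rm T}Y_k\|\le\delta_kd_k.$$
Moreover, $\|Z^{\rm T}Y\|\le2m$ at both times. Now (B.2) follows from $x^{\rm T}Hu=(Z^{\rm T}x)^{\rm T}(Z^{\rm T}Z)^{-1}Z^{\rm T}u$.

Define $V_k\triangleq x_k^{\rm T}(I_n-H_k)u_k$, and note that $|V_k|\le m^2$. By (8), (B.2), and Young's inequality,
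$$V_{k+1}-V_k\ge\tfrac c2d_k^2-C\hat g_k^2.\tag{B.3}$$

Next, divide $\mathcal I$ into blocks, and let $E_l\triangleq|Y|_{2,\mathcal J_l}$ and $\gamma_l\triangleq\sum_{\mathcal J_l}\hat g_k$. On $\mathcal J_l$, the path $\hat Y=[\hat x\ \ \hat u]$ of Lemma B.1 satisfies
$$\max_{\mathcal J_l}\|\hat Y_k\|\le7(E_l+\gamma_l).\tag{B.4}$$
Since $(I_n-H_k)Y_k=(I_n-H_k)\hat Y_k$, we have $|V_k|\le\|\hat Y_k\|^2$ on $\mathcal J_l$. By (B.3) and (B.4), Lemma A.1 applies to $\Phi_l\triangleq V_{k_l}$ and gives
$$\sum_lE_l\le C\Big(m+\sum_{\mathcal I}\hat g_k\Big).\tag{B.5}$$

It remains to bound the length of $Y$ on each block. Since $d_k(Y-\hat Y)\le m\delta_k$, it follows from (7) and (8) that
$$\hat x_{k+1}^{\rm T}\hat u_{k+1}-\hat x_k^{\rm T}\hat u_k\ge cd_k^2-g_k^2-2m\delta_kd_k-m^2\delta_k^2\ge\tfrac c4d_k(\hat Y)^2-C\hat g_k^2.$$
Thus $\hat Y$ is $(c/4,C\hat g)$-monotone. The block without its last step is $(r+1)$-slow, and its last step contributes at most $E_l$ to the length of $Y$. Hence, by (B.4),
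$$|Y|_{1,\mathcal J_l}\le CK(E_l+\gamma_l).$$
The remainder is $(r+1)$-slow and contributes at most $K(m+\sum_{\mathcal I}g_k)$. Summing and using (B.5) completes the proof. ∎

Lemma B.3 provides frames on slow intervals.

**Lemma B.3.** *Let $1\le r<n$ and $L\ge1$. Every $r$-slow interval can be cut into at most $65nL^2$ subintervals, separated by single steps, with the following property. For each subinterval $[i,j]$, there exists $\Xi\in\mathbb R^{n\times r}$ with $\sigma_1(\Xi)\le1$ such that, if $Z$ is a path on $[i,j]$ with $Z_j=\Xi$ and $|Z|_2\le L$, then $8Z$ is an $r$-frame.*

**Proof.** Let $\mathcal I$ be $r$-slow, and let $F$ be the projection path on $\mathcal I$ that starts from the first $r$ right singular vectors of $M_{\mathcal I}$. Then $\frac12\le\sigma_r(F_k)\le\sigma_1(F_k)\le1$ at all times, and $|F|_{2,\mathcal I}^2\le r$.

From the left, take a maximal subinterval on which $|F|_2\le\frac1{8L}$, skip one step, and repeat. Each subinterval together with the step skipped after it contributes more than $1/(64L^2)$ to $|F|_{2,\mathcal I}^2$. This bounds the number of subintervals.

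On a subinterval $[i,j]$, let $\Xi\triangleq F_j$. By (7), $\|F_k^{\rm T}Z_k-\Xi^{\rm T}\Xi\|\le\frac18$. Therefore $\sigma_r(Z_k)\ge\sigma_r(F_k^{\rm T}Z_k)\ge\frac14-\frac18$. ∎

**Proof of Theorem 1.** Let $1\le r<n$, and let $Y$ be $(c,g)$-monotone on an $r$-slow interval, with $m\triangleq\max_k\|Y_k\|$. Apply Lemma B.3 with $L=n\varrho$. On each subinterval, applying Lemma A.2 to the columns of $\Xi$ gives a path $Z$ that ends at $\Xi$ and satisfies $|Z|_2\le|Z|_1\le n\varrho$. Hence each subinterval carries an $r$-frame of length at most $8n\varrho$.

There are at most $C\varrho^2$ subintervals, and each separating step contributes at most $\sqrt2\,m$ to $|Y|_1$. Applying Lemma B.2 to each subinterval and summing gives
$$K_r(c)\le C\varrho^3K_{r+1}(c/4),\qquad1\le r<n.$$
Lemma B.2 with the $0$-frame gives
$$K_0(c)\le CK_1(c/4).\tag{B.6}$$
Since $K_n\equiv1$, it follows that $K_0(c)\le C\varrho^{3(n-1)}$. ∎

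## Appendix C. Proof of Theorem 3

A *word* is a finite list of unit vectors $\nu_k$. It represents the regressors $\phi_k=\sqrt\varepsilon\,\nu_k^{\rm T}$, which pass the filter, followed by zero regressors. Let $\mu\triangleq1-\lambda$ and $R_\infty\triangleq(\varepsilon/\mu)I_n$. We first assume that $R_0=R_\infty$. Then (1) and (2) give $R_k=R_\infty$ for all $k$ and, for fixed parameters,
$$\tilde\theta_{k+1}=\tilde\theta_k-\mu\nu_k\big(\nu_k^{\rm T}\tilde\theta_k-w_k/\sqrt\varepsilon\big).\tag{C.1}$$

***Claim.*** *For $s=1,\dots,n$, there exists a word $\mathcal W_s$ in $\mathbb R^s$ with ambiguity radius $\varrho_s\le CL$, together with noise $|w_k|\le1$ that steers (C.1) from $0$ to a vector $\psi_s$ with*
$$\|\psi_s\|\ge\frac{\mu}{\sqrt\varepsilon}\Big(\frac{\mu L^3}{32}\Big)^{s-1}.$$

***Proof of Claim.*** For $s=1$, take the word $(1)$ and $w_0=1$. Next, assume the claim for $s$, regard $\mathbb R^s$ as a subspace of $\mathbb R^{s+1}$, and let $\tau\triangleq L^{-3}$. We use three ingredients:

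- A *transfer* is the single vector $\sqrt{1-\tau^2}\,\psi_s/\|\psi_s\|-\tau\mathrm e_{s+1}$.
- A *probe* is the single vector $\sqrt{1-L^{-2}}\,\mathrm e_1+L^{-1}\mathrm e_{s+1}$.
- A *reset* is the list $\mathrm e_1,\dots,\mathrm e_s$, repeated one or more times.

Without noise, each pass of a reset multiplies the first $s$ error components by $\lambda$. Once these are small enough, admissible noise cancels them exactly in one more pass. We take each reset long enough for this. With powers denoting repetition, define
$$\mathcal W_{s+1}\triangleq\Big((\mathcal W_s,\ \text{transfer},\ \text{reset})^{L^4},\ \text{probe},\ \text{reset}\Big)^{L^2}.$$

First, we bound the final error from below. Use the noise of the inductive hypothesis on each copy of $\mathcal W_s$, and zero noise on transfers and probes. The first $s$ error components then equal $\psi_s$ before each transfer and zero before each probe. The last component $z$ changes only at transfers and probes, where, respectively,
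$$z\mapsto(1-\mu\tau^2)z+\mu\tau\sqrt{1-\tau^2}\,\|\psi_s\|,\qquad z\mapsto(1-\mu L^{-2})z.$$
There are $L^6$ transfers and $L^2$ probes. The product of all contraction factors is at least $(1-L^{-6})^{L^6}(1-L^{-2})^{L^2}\ge\frac1{16}$. Hence the final value of $z$ is at least
$$\tfrac1{16}L^6\cdot\tfrac12\mu\tau\|\psi_s\|=\tfrac{\mu L^3}{32}\|\psi_s\|.$$

Second, we bound the ambiguity radius. Let $h=(h',h'')\in\mathbb R^s\times\mathbb R$ be a path as in Definition 3. It moves by at most $\sqrt2$ per step. During a reset, each component of $h'$ either keeps its value or lies in $[-1,1]$, and at the end all lie in $[-1,1]$. Thus each copy of $\mathcal W_s$ starts with $\|h'\|\le\sqrt s$ and, by scaling, keeps $\|h'\|\le\sqrt s\,\varrho_s$. It follows that, at all times,
$$\|h'\|\le\sqrt s\,(\varrho_s+1)+\sqrt2.$$
At the start of a probe, $|\mathrm e_1^{\rm T}h|\le1$ and $d_k(h)\le1$ imply that $|h''|\le2L$. From then until the next probe or the end of the word, $h''$ changes by at most $\sqrt2(L^{-1}+L^4\tau)\le2L$. The same bound on the change holds before the first probe. Hence $|h''|\le4L$ at all times, and $\varrho_{s+1}\le CL$. □

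We now remove the assumption on $R_0$. Let $\mathcal K$ be the closure of the set of information matrices reachable from $R_0$ by words in $\mathrm e_1,\dots,\mathrm e_n$. By (4), its elements are positive definite. By continuity, it is invariant under each of these $n$ updates.

Starting from an element of $\mathcal K$, repeat $\mathrm e_j$. Then $R_{k+1}\mathrm e_j=\lambda R_k\mathrm e_j+\varepsilon\mathrm e_j$, so $R_k\mathrm e_j$ converges geometrically to $(\varepsilon/\mu)\mathrm e_j$. By (1) and (2), $R_{k+1}-R_k=O(\lambda^k)$, so $R_k$ converges in $\mathcal K$. Moreover, if $i\ne j$ and the $i$th column equals $(\varepsilon/\mu)\mathrm e_i$, then these updates leave that column unchanged. Taking $j=1,\dots,n$ in turn shows that $R_\infty\in\mathcal K$.

With the noise of the Claim fixed, the error at the end of $\mathcal W_n$ depends continuously on the information matrix at its start. Hence we can precede $\mathcal W_n$ by a noise-free word in $\mathrm e_1,\dots,\mathrm e_n$ so that, from $\tilde\theta_0=0$, the final error has norm at least $\frac12\|\psi_n\|$. On this prefix, the paths of Definition 3 stay in $[-1,1]^n$, so the combined word has $\varrho\le\sqrt n\,\varrho_n\le CL$. Proposition 2 completes the proof. ∎

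## Appendix D. Proof of (14)

Assume that $\Gamma_0<\infty$. We repeat the induction of Appendix B, now using SIFt-RLS itself to supply the frames. Let $1\le r<n$, and assume that $K_{r+1}(c)<\infty$ for all $c>0$.

Given a time $j$ and $\Xi\in\mathbb R^{n\times r}$ with $\sigma_1(\Xi)\le1$, form the adjoint pairs of the columns of $\Xi$. This gives matrix paths $X$ and $U$ that satisfy (10), with $U_j=\Xi$. By Lemma 1,
$$\max_k\|U_k\|\le C,\qquad|U|_2\le C,\qquad\sum_k\|\Pi_kX_{k+1}\|\le C\Gamma_0.\tag{D.1}$$
Therefore, Lemma B.3 cuts every $r$-slow interval into at most $C$ subintervals, on each of which a suitable $8U$ is an $r$-frame. Fix such a subinterval $\mathcal I$, and replace $(X,U)$ by $(8X,8U)$. We show that, for a constant $c_1\ge C^{-1}$,
$$|U|_{1,\mathcal I}\le C\,\Gamma_0K_{r+1}(c_1).\tag{D.2}$$

Let $g_k\triangleq\|\Pi_kX_{k+1}\|$ and $\delta_k\triangleq\|\Pi_kU_k\|$. By (10), $d_k([X\ \ U])\le C(g_k+\delta_k)$. Divide $\mathcal I$ into blocks, and let $E_l\triangleq|[X\ \ U]|_{2,\mathcal J_l}$ and $\gamma_l\triangleq\sum_{\mathcal J_l}g_k$. On a block $\mathcal J_l$ with first time $i$, let $T\triangleq U_i^+X_i$. Lemma B.1 with $Z=U$ gives
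$$\max_{\mathcal J_l}\|X_k-U_kT\|\le CE_l.\tag{D.3}$$

***Claim 1.*** $\sum_lE_l\le C\Gamma_0$.

***Proof of Claim 1.*** The matrices
$$A_k\triangleq U_k^{\rm T}U_k,\qquad B_k\triangleq X_k^{\rm T}X_k,\qquad W_k\triangleq U_k^{\rm T}X_k=U_k^{\rm T}P_kU_k$$
all lie between $C^{-1}I_r$ and $CI_r$. Define
$$V_k\triangleq2\log\det W_k-\log\det A_k-\log\det B_k,$$
so that $|V_k|\le C$. By (12), (6), and (10), respectively,
$$W_{k+1}-W_k\succeq U_k^{\rm T}\Sigma_kU_k,\qquad B_{k+1}-B_k\preceq X_{k+1}^{\rm T}\Pi_kX_{k+1},$$
$$\|A_{k+1}-A_k\|\le C(g_k\delta_k+g_k^2).$$
For positive-definite $M$ and $M'$, concavity gives
$$\operatorname{tr}\big(M'^{-1}(M'-M)\big)\le\log\det M'-\log\det M\le\operatorname{tr}\big(M^{-1}(M'-M)\big).$$
Hence
$$V_{k+1}-V_k\ge C^{-1}\delta_k^2-C(g_k\delta_k+g_k^2)\ge C^{-1}d_k([X\ \ U])^2-Cg_k^2.$$

Next, let $D_k\triangleq(I_n-U_kU_k^+)X_k$. Then $B_k=W_kA_k^{-1}W_k+D_k^{\rm T}D_k$, so $0\le-V_k\le C\|D_k\|^2$. On $\mathcal J_l$, we have $\|D_k\|\le\|X_k-U_kT\|$, and (D.3) gives $|V_k|\le CE_l^2$. Thus Lemma A.1 applies to $\Phi_l\triangleq V_{k_l}$. The claim follows from (D.1) and $\Gamma_0\ge1$. □

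***Claim 2.*** *There exists $c_1\in[C^{-1},c_0]$ such that $|U|_{1,\mathcal J_l}\le CK_{r+1}(c_1)(E_l+\gamma_l)$ for every block.*

***Proof of Claim 2.*** The matrix $T=A_i^{-1}W_i$ is self-adjoint for the inner product defined by $A_i$, and its eigenvalues lie in $[1/b,1/a]$. Choose an eigenbasis that is orthonormal for this inner product. The matrix formed by this basis and its inverse have norm at most $C$.

Let $\eta$ be a basis vector with eigenvalue $t$, and let $u\triangleq U\eta$ and $z\triangleq(X-UT)\eta=X\eta-tu$. By (10),
$$\Pi_kz_k=-(tI_n+\Sigma_k)\Pi_ku_k+\Pi_kX_{k+1}\eta,$$
$$\Pi_kz_{k+1}=-t\Pi_ku_k+(I_n-tG_k)\Pi_kX_{k+1}\eta.$$
The last term in each line has norm at most $Cg_k$. Hence
$$d_k(z)\le C(\|\Pi_ku_k\|+g_k),\qquad d_k(u)\le C(d_k(z)+g_k).\tag{D.4}$$
Furthermore, by (6), (4), and (D.4),
$$\|z_k\|^2-\|z_{k+1}\|^2\ge2t\,u_k^{\rm T}\Sigma_ku_k-C\big(g_k\|\Pi_ku_k\|+g_k^2\big)\ge C^{-1}d_k(z)^2-Cg_k^2.$$
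Thus $[z\ \ {-z}]$ is $(c_1,Cg)$-monotone for a constant $c_1\in[C^{-1},c_0]$.

The block without its last step is $(r+1)$-slow. By (D.3) and (D.4), the length of $u$ there is at most $CK_{r+1}(c_1)(E_l+\gamma_l)$. The last step contributes at most $CE_l$. Summing over the eigenbasis proves the claim. □

The remainder of $\mathcal I$ is $(r+1)$-slow, and the adjoint pairs are $(c_0,0)$-monotone. It therefore contributes at most $CK_{r+1}(c_1)$ to $|U|_1$. Together with Claims 1 and 2 and (D.1), this proves (D.2).

Finally, apply Lemma B.2 with these frames on each of the at most $C$ subintervals, and add the separating steps. This gives
$$K_r(c)\le C\,\Gamma_0\,K_{r+1}(c/4)\,K_{r+1}(c_1),\qquad1\le r<n.$$
Since $K_n\equiv1$, induction yields $K_r(c)\le C\Gamma_0^{2^{n-r}-1}$ for $1\le r\le n$. By (B.6), $K_0(c_0)\le C\Gamma_0^{2^{n-1}-1}$. Lemma 1 gives $\Gamma\le CK_0(c_0)$, and (14) follows. ∎
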